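\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Lower bounds on the number of vertices needed to approximate high dimensional Brownian convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

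\begin{document}

\maketitle

\begin{abstract}
Let $\cH$ be the convex hull of Brownian motion in $\R^n$ run for unit time. Eldan showed that Poisson sampling of the path needs order $n^3$ points to recover a fixed fraction of the expected volume of $\cH$. We prove that the same is true of the best choice of vertices, made with full knowledge of the path. For large $n$ and $n+1\le m\le n^{7/2}$, with high probability every polytope in $\cH$ with at most $m$ vertices fills at most the fraction $\exp(-c\sqrt{n^3/m})$ of $\cH$. In expectation this is sharp up to the value of $c$. The result limits the embedding method by which Panzo and Socher bounded the mean time for the hull to reach unit volume. For large $n$ and $n+1\le m\le n^3/\log^2n$, the best bound obtainable by embedding a polytope with $m$ vertices has relative error of exact order $\sqrt{n/m}$.
\end{abstract}

\noindent\textbf{Keywords:} Brownian motion, convex hull, inverse process, polytopal approximation, surface area measure.

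\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60D05, 60J65; Secondary 52A23, 52A27.

\section{Introduction}

Let $\W$ be a standard Brownian motion in $\R^n$ with $\W_0=0$, and put
\[
\cH_t:=\conv\{\W_s:0\le s\le t\},\qquad \cH:=\cH_1 .
\]
We write $V$ for volume and $S$ for surface area, and set $V_t:=V(\cH_t)$. We study how much of this volume can be captured by a polytope with a limited number of vertices. For an integer $m\ge n+1$, define
\[
V_t^{(m)}:=\max\{V(\cP):\cP\subset\cH_t\text{ is a convex polytope with at most $m$ vertices}\}.
\]
The maximizing polytope may depend on the whole path. The corresponding inverse processes are
\[
\Theta_y^V:=\inf\{t\ge0:V_t>y\},\qquad \Theta_y^{(m)}:=\inf\{t\ge0:V^{(m)}_t>y\}.
\]

Eldan \cite{Eldan} computed the mean volume in every dimension (see also \cite{KZ}):
\begin{equation}\label{eq:mean}
v_n:=\E[V_1]=\left(\frac\pi2\right)^{n/2}\frac1{\Gamma(1+n/2)^2}.
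\end{equation}
The inverse volume process was studied in the plane by Cygan, Panzo, and \v{S}ebek \cite{CPS}. In general dimension, Panzo and Socher \cite{PS} proved that
\begin{equation}\label{eq:PS}
v_n^{-2/n}\le\E\left[\Theta_1^V\right]\le n\sqrt[n]{n!}.
\end{equation}
The two sides differ asymptotically by the factor $2\pi e$. The upper bound comes from a sequence of stopping times that places a simplex of unit volume inside the hull, and the natural way to improve it is to embed a polytope with more vertices. The best bound that can be reached with $m$ vertices is $\E[\Theta_1^{(m)}]$, so we ask how fast this quantity approaches $\E[\Theta_1^V]$.

The closest earlier result is \cite[Theorem 3]{Eldan}, where the path is sampled at its endpoints and at the times of an independent Poisson process of intensity $\alpha$. The expected volume of the resulting polytope, divided by $v_n$, is at least $1-e^{-n}-16\sqrt{n^3/\alpha}$. For $\alpha<n^3/8$, it is at most $100(\alpha/n^3)\log^2(n^3/\alpha)$. That proof uses exact formulas which require the times to be independent of the path, so it gives no upper bound on $V_1^{(m)}$. Looking at the path can certainly help: when $n=1$, two well chosen vertices recover the entire hull.

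We show that in high dimensions it does not change the order $n^3$. More precisely, for large $n$ and $n+1\le m\le n^{7/2}$, we determine $\log(\E[V_1]/\E[V_1^{(m)}])$ up to a constant factor. For $m\le n^3/\log^2n$, we do the same for the relative error of the embedding method.

\section{Main results}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $n_0$ is a sufficiently large absolute constant. Our first theorem is the central one. It is proved in Section \ref{sec:volume}, using Sections \ref{sec:parallel}--\ref{sec:normals}.

\begin{theorem}\label{thm:pathwise}
For $n\ge n_0$, with probability at least $1-n^{-10}$,
\[
V_1^{(m)}\le\exp\left(-c\sqrt{n^3/m}\right)V_1\qquad\text{for all }n+1\le m\le n^{7/2}.
\]
\end{theorem}

The next theorem shows that, in expectation, the exponent has the right order. Its lower bound is attained by sampling at equally spaced times.

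\begin{theorem}\label{thm:mean}
For $n\ge n_0$ and $n+1\le m\le n^{7/2}$,
\[
\exp\left(-C\sqrt{n^3/m}\right)\le\frac{\E\big[V_1^{(m)}\big]}{\E[V_1]}\le\exp\left(-c\sqrt{n^3/m}\right).
\]
\end{theorem}

Our last theorem concerns the inverse process and is proved in Section \ref{sec:inverse}.

\begin{theorem}\label{thm:inverse}
For $n\ge n_0$ and $n+1\le m\le n^{7/2}$,
\[
\left(1+c\sqrt{\frac nm}\right)\E\left[\Theta_1^V\right]\le\E\big[\Theta_1^{(m)}\big]\le\left(1+C\sqrt{\frac nm}+C\frac{\log n}n\right)v_n^{-2/n}.
\]
\end{theorem}

These theorems, monotonicity in $m$, and the lower bound in \eqref{eq:PS} give the following summary.

\begin{corollary}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $m=m(n)\ge n+1$. As $n\to\infty$, the ratio $\E[V_1^{(m)}]/\E[V_1]$ tends to $0$ if and only if $m/n^3\to0$, and to $1$ if and only if $m/n^3\to\infty$.
\item For $n\ge n_0$ and $n+1\le m\le n^3/\log^2n$,
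\[
c\sqrt{\frac nm}\le\frac{\E\big[\Theta_1^{(m)}\big]}{\E\left[\Theta_1^V\right]}-1\le C\sqrt{\frac nm}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
By Theorem \ref{thm:inverse}, embedding polytopes with $m$ vertices closes the asymptotic gap in \eqref{eq:PS} whenever $m/n\to\infty$, the correct constant being that of the lower bound. No construction with $O(n)$ vertices can close it, whether or not it uses stopping times.
\end{remark}

\begin{remark}
We have not optimized $c$, $C$, $n_0$, or the exponent $7/2$. The upper restriction on $m$ comes from the error terms in Lemma \ref{lem:parallel}. We do not know the largest range of $m$ in which Theorem \ref{thm:pathwise} holds.
\end{remark}

\section{Preliminaries}

We say that an event holds \emph{with high probability} if its probability is at least $1-Cn^{-11}$. Let $\cB$ be the unit ball of $\R^n$ and $\kappa_n$ its volume. We have $v_n=\kappa_n^2(2\pi)^{-n/2}$, and
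\begin{equation}\label{eq:kappa}
\kappa_n\le(2\pi e/n)^{n/2},\qquad \sqrt n\le\sqrt{2\pi}\,\kappa_{n-1}/\kappa_n\le\sqrt{n+1}.
\end{equation}

We refer to \cite{Schneider} for convex geometry. Let $\cC\subset\R^n$ be a convex body with interior points and support function $h_\cC$. Its \emph{surface area measure} $S(\cC,U)$ is the area of the set of boundary points that have an outer unit normal in $U$. We have $nV(\cC)=\int(h_\cC(u)-\langle x,u\rangle)\,S(\cC,du)$ for every $x\in\R^n$. Minkowski's first inequality states that, for any nonempty compact convex $\cP$,
\begin{equation}\label{eq:Minkowski}
\left(\frac{V(\cP)}{V(\cC)}\right)^{1/n}\le1-\frac1{nV(\cC)}\int\big(h_\cC(u)-h_\cP(u)\big)\,S(\cC,du).
\end{equation}
The function $\rho\mapsto\log V(\cC+\rho\cB)$ is concave, with derivative $S(\cC+\rho\cB)/V(\cC+\rho\cB)$. The formulas of Steiner and Kubota give
\begin{equation}\label{eq:Steiner}
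V(\cH+\rho\cB)=\sum_{k=0}^n\binom nk\rho^k\frac{\kappa_n}{\kappa_{n-k}}\,Y_{n-k},
\end{equation}
where $Y_j$ is the average volume of the $j$-dimensional orthogonal projections of $\cH$. Each projection is a $j$-dimensional Brownian hull, so $\E[Y_j]=v_j$. Hence \eqref{eq:kappa} implies
\begin{equation}\label{eq:parallel_mean}
\E[V(\cH+\rho\cB)]\le\left(1+\rho\sqrt{n+1}\right)^nv_n.
\end{equation}

For $N\ge n$, put $X_i:=\W_{i/N}$ and $\cQ_N:=\conv\{X_0,\dots,X_N\}$. Then $\cQ_N=G\cT_N$, where $G$ is the $n\times N$ standard Gaussian matrix of normalized increments and
\[
\cT_N:=\{y\in\R^N:N^{-1/2}\ge y_1\ge\dots\ge y_N\ge0\}.
\]
Let $I_k$ denote the $k$th intrinsic volume. Tsirelson's formula, valid for compact convex $\cC\subset\R^N$, and the formula of Gao and Vitale \cite{GV} read
\begin{equation}\label{eq:Tsirelson}
\frac{\E[V(G\cC)]}{v_n}=\frac{n!}{\kappa_n}I_n(\cC),\qquad
I_k(\cT_N)=\frac{N^{-k/2}}{k!}\sum_{\substack{\Delta_1,\dots,\Delta_k\ge1\\ \Delta_1+\dots+\Delta_k\le N}}\prod_{r=1}^k\Delta_r^{-1/2}\le\frac{\kappa_k}{k!};
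\end{equation}
see \cite[Section 4.1]{VZ}. The inequality follows by comparison with an integral.

We need three classical facts about a one-dimensional random walk with standard Gaussian steps.
\begin{enumerate}[label=(\alph*)]
\item It stays positive for $l$ steps with probability $q(l):=\binom{2l}l4^{-l}$ (Sparre Andersen).
\item Its bridge from $0$ to $0$ in $l$ steps stays nonnegative with probability $1/l$. Given this event, it has the law of the unconditioned bridge shifted cyclically to start at its minimum (the cycle lemma).
\item It stays below $x\ge0$ for $l$ steps with probability at most $C(1+x)/\sqrt l$; see \cite[Section 5.1]{LL}.
\end{enumerate}

We also use the Gaussian Brascamp--Lieb inequality in the form of \cite[Theorem 1(i)]{CDP}. Let $\xi$ be a matrix with $n$ independent, identically distributed, centered Gaussian rows. If $u_1,\dots,u_k$ are unit vectors whose Gram matrix has norm at most $a$, then for Borel sets $A_j$,
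\begin{equation}\label{eq:BL}
\Prob\left(u_j^\top\xi\in A_j\text{ for all }j\right)\le\prod_{j=1}^k\Prob\left(u_j^\top\xi\in A_j\right)^{1/a}.
\end{equation}

The volume of the convex hull of finitely many points is a convex function of each point \cite{RS}. The vertices in the definition of $V_1^{(m)}$ can therefore be moved onto the path one at a time. By continuity, $V_1^{(m)}$ is the supremum of $V(\conv\{\W_t:t\in T\})$ over sets $T\subset[0,1]$ of at most $m$ dyadic rationals. As in \cite[Proposition 1]{PS}, Brownian scaling gives
\begin{equation}\label{eq:scaling}
\Theta_1^V\stackrel d=V_1^{-2/n},\qquad\Theta_1^{(m)}\stackrel d=\big(V_1^{(m)}\big)^{-2/n}.
\end{equation}

The following proposition lets us pass between expected and typical volumes. Related reverse H\"older inequalities for projections of symmetric convex bodies appear in \cite{PPV}.

\begin{proposition}\label{prop:moments}
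Let $n\ge1$, and let $F$ be $V_1$ or $V_1^{(m)}$ with $m\ge n+1$. Then
\[
\E[F^p]\le(2n)^C\,\E[F]^p\qquad\text{for }p=2\text{ and }p=-1/2.
\]
In particular, for large $n$ we have $n^{-C}\E[F]\le F\le n^C\E[F]$ with high probability.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
By monotone approximation, it suffices to treat $F(G)=\max_jV(G\cC_j)$ for finitely many polytopes $\cC_j\subset\R^N$, with $\E[F]>0$. This function satisfies $F(AG)=|\det A|F(G)$. It is also a seminorm in each row of $G$. Indeed, $V(G\cC)$ is an integral of lengths of chords parallel to a coordinate axis, and each length is the oscillation of the corresponding row over a slice of $\cC$ determined by the other rows.

Fix the first $n-r$ rows and suppress them from the notation. Let $g_1,\dots,g_r$ be the remaining rows, and consider the seminorm $\varphi(y):=\E[F(y,g_2,\dots,g_r)]$. Given a unit vector $y\in\R^N$, write $g_j=z_jy+g_j'$ with $g_j'\perp y$. Apply to these $r$ rows an orthogonal matrix, depending only on $z$, that sends $z$ to $(\|z\|,0,\dots,0)$. This preserves $F$ and the conditional law of $(g_j')$. Jensen's inequality gives
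\[
\E[\varphi(g_1)]=\E\big[F(\|z\|y+g_1',g_2',\dots,g_r')\big]\ge\E\|z\|\cdot\E[F(y,g_2',\dots,g_r')].
\]
The last expectation equals $\varphi(y)$, since adding multiples of one row to the others does not change $F$. As $\E\|z\|\ge\sqrt{r/2}$, the variable $Z:=\varphi(g_1)/\E[\varphi(g_1)]$ is a $\sqrt{2/r}$-Lipschitz function of $g_1$. The Gaussian Poincar\'e and concentration inequalities yield $\E[Z^2]\le1+2/r$ and $\Prob(Z<1/2)\le e^{-r/16}$.

Any seminorm of a Gaussian vector, normalized to have mean one, satisfies $\Prob(Z\le s)\le Cs$ \cite{Latala}. Thus $\E[Z^{-3/4}]\le C$, and H\"older's inequality gives $\E[Z^{-1/2};Z<1/2]\le Ce^{-cr}$. On $\{Z\ge1/2\}$ we have $Z^{-1/2}\le1-(Z-1)/2+C(Z-1)^2$, and the right-hand side is always positive. Hence $\E[Z^{-1/2}]\le1+C/r$.

Now reveal the rows one at a time. The ratio of consecutive conditional expectations of $F$ is a variable $Z$ as above. For both values of $p$, it follows that $\E[F^p]/\E[F]^p\le\prod_{r=1}^n(1+C/r)\le(2n)^C$.
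\end{proof}

For a unit vector $u$, define the \emph{depth} of the index $i$ by
\[
D_i(u):=h_{\cQ_N}(u)-\langle X_i,u\rangle\ge0,
\]
and call $i$ \emph{active} if $D_i(u)=0$. For $\eps\ge0$, define a probability measure on depth sequences by
\[
\mathbb Q_\eps(A):=\frac{\E\big[S(\cQ_N+\eps\cB,\{u:(D_i(u))_{i=0}^N\in A\})\big]}{\E[S(\cQ_N+\eps\cB)]}.
\]
The next proposition adapts the facet calculations of \cite[Lemma 7]{Eldan} and \cite[Proposition 1]{VZ} to faces of all dimensions.

\begin{proposition}\label{prop:faces}
Under $\mathbb Q_\eps$, the active indices $i_0<\dots<i_k$ satisfy $k\le n-1$, with equality if $\eps=0$. Given $k$, their law is proportional to
\[
q(i_0)\,q(N-i_k)\prod_{r=1}^k\Delta_r^{-1/2},\qquad\Delta_r:=i_r-i_{r-1}.
\]
Given the active indices, the depths between consecutive ones form independent Gaussian bridges with step variance $1/N$, conditioned to be nonnegative.
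\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:faces}]
Almost surely, any $n+1$ of the points $X_i$ are affinely independent, so all proper faces are simplices. The measure $S(\cQ_N+\eps\cB,\cdot)$ is a sum of contributions from the simplices $\mathcal F=\conv\{X_{i_0},\dots,X_{i_k}\}$ with $k\le n-1$. The contribution of $\mathcal F$ is $\eps^{n-1-k}\operatorname{vol}_k(\mathcal F)$ times spherical measure on the unit vectors orthogonal to $\mathcal F$, restricted to those $u$ for which $\langle X_{i_0}-X_i,u\rangle\ge0$ for all $i$.

Condition on the increments $X_{i_r}-X_{i_{r-1}}$. They determine the orthogonal sphere and $\operatorname{vol}_k(\mathcal F)$, whose mean is proportional to $\prod\Delta_r^{1/2}$. For $u$ in that sphere, the sequence $\langle X_{i_0}-X_i,u\rangle$ consists of $k$ bridges and two free walks. These are independent, with laws that do not depend on the conditioning. By (a) and (b), they are all nonnegative with probability $q(i_0)q(N-i_k)\prod\Delta_r^{-1}$.
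\end{proof}

\section{Proofs of the main results}

From now on $n$ is large. We will see that $S(\cH)/V(\cH)$ is of order $n^{3/2}$. By \eqref{eq:Minkowski}, lowering the support function by $d$ at most normals should then cost a factor $\exp(-cn^{3/2}d)$ in volume. We aim for $d$ of order $m^{-1/2}$.

There are two obstacles. First, a single vertex of depth less than $d$ is enough to keep the support function high. We therefore discard a set of negligible volume, outside of which a nearly extreme point requires order $n$ vertices of small depth. Second, we must show that, for the observed path, \emph{every} time has depth at most $d$ for only a fraction $O(nd^2)$ of the relevant normals. We prove this for a slightly enlarged body, whose normals are nearly orthogonal to one another. That body is
\[
\cK:=\cQ_N+\eps\cB,\qquad\text{where }\ \eps:=n^{-7/5},\quad w:=2n^5,\quad N:=Mnw.
\]
The absolute integer constant $M\ge2$ is fixed in Lemma \ref{lem:regular}. We write $\sigma:=S(\cK,\cdot)/S(\cK)$.

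\subsection{Surface area and the enlarged body}\label{sec:parallel}

The enlargement increases the volume by far more than the loss we wish to detect. To cancel its effect, we need the ratio of surface area to volume with its exact leading constant.

\begin{lemma}\label{lem:surface}
With high probability, $S(\cH)\le(1+Cn^{-2/5})\,n^{3/2}\,V_1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:surface}]
In this proof only, $n$ is fixed and $N\to\infty$. Let $\overline D(u)$ be the average of $D_0(u),\dots,D_N(u)$, and put $r_0:=(1-n^{-2/5})n^{-1/2}$. Since $nV(\cQ_N)=\int\overline D(u)\,S(\cQ_N,du)$, we have
\begin{equation}\label{eq:excess}
\E\Big[\big(S(\cQ_N)-nV(\cQ_N)/r_0\big)_+\Big]\le\mathbb Q_0(\overline D\le r_0)\,\E[S(\cH)].
\end{equation}

Recall that $q(l)\sim(\pi l)^{-1/2}$ and $q(l)\le(l+1)^{-1/2}$. By Proposition \ref{prop:faces}, under $\mathbb Q_0$ the vector $(i_0,\Delta_1,\dots,\Delta_{n-1},N-i_{n-1})/N$ converges in law to $(\gamma_0,\dots,\gamma_n)/\sum\gamma_r$, where the $\gamma_r$ are independent Gamma$(1/2)$ variables. By (b), the contribution to $\overline D$ of the indices between $i_0$ and $i_{n-1}$ converges in law to
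\[
Y:=\frac{\sum_{r=1}^{n-1}\gamma_r^{3/2}A_r}{\big(\sum_{r=0}^n\gamma_r\big)^{3/2}}.
\]
Here the $A_r$ are independent of each other and of the $\gamma_r$, and each is distributed as the integral of a standard Brownian bridge minus its minimum.

We have $\E[A_r]=\sqrt{\pi/8}$ and $\E[\gamma_r^{3/2}]=1/\sqrt\pi$. The terms of the numerator are nonnegative with finite second moment, so the numerator is below $(1-\tau)(n-1)/\sqrt8$ with probability at most $e^{-c\tau^2n}$ for $0<\tau<1$. The same bound holds for the event $\sum\gamma_r\ge(1+\tau)(n+1)/2$. Taking $\tau=n^{-2/5}/4$ gives
\[
\limsup_{N\to\infty}\mathbb Q_0(\overline D\le r_0)\le\Prob(Y\le r_0)\le2\exp(-cn^{1/5}).
\]
By \eqref{eq:parallel_mean}, $\E[S(\cH)]\le n\sqrt{n+1}\,v_n$. Fatou's lemma applied to \eqref{eq:excess} now shows that $(S(\cH)-nV_1/r_0)_+$ has mean at most $\exp(-cn^{1/5})v_n$. By Markov's inequality and Proposition \ref{prop:moments}, it is at most $V_1$ with high probability. On that event, $S(\cH)\le(n/r_0+1)V_1$.
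\end{proof}

\begin{lemma}\label{lem:parallel}
With high probability, the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\|\W_t-X_{\lfloor Nt\rfloor}\|\le n^{-2}$ for all $t\in[0,1]$, and hence $\cH\subset\cK$;
\item $\log V(\cK)\le\log V_1+n^{1/10}+Cn^{-3/10}$;
\item $S(\cK)\ge(1-Cn^{-2/5})\,n^{3/2}\,V(\cK)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:parallel}]
Apply the reflection principle to each coordinate on each grid interval. This shows that (i) fails with probability at most $4nN\exp(-Nn^{-5}/2)$, which is exponentially small.

By concavity, $\log V(\cK)\le\log V(\cH+\eps\cB)\le\log V_1+\eps S(\cH)/V_1$. Since $\eps n^{3/2}=n^{1/10}$, part (ii) follows from Lemma \ref{lem:surface}.

For (iii), put $k:=\lfloor\sqrt n\rfloor$ and $\rho:=kn^{-3/2}$. Jensen's inequality and Proposition \ref{prop:moments} give $\E[Y_{n-k}^{-1/2}]\le n^Cv_{n-k}^{-1/2}$, so $Y_{n-k}\ge n^{-C}v_{n-k}$ with high probability. Keeping one term of \eqref{eq:Steiner} and using \eqref{eq:kappa}, we obtain
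\[
\frac{V(\cH+\rho\cB)}{v_n}\ge n^{-C}\binom nk\rho^k(n-k)^{k/2}\ge n^{-C}\frac{k^k}{k!}\left(1-\frac kn\right)^{3k/2}\ge n^{-C}e^k.
\]
By (ii) and Proposition \ref{prop:moments}, also $\log V(\cK)\le\log v_n+2n^{1/10}$ with high probability. Concavity and (i) then give
\[
\frac{S(\cK)}{V(\cK)}\ge\frac{\log V(\cK+\rho\cB)-\log V(\cK)}\rho\ge n^{3/2}\,\frac{k-3n^{1/10}}k.\qedhere
\]
\end{proof}

\subsection{Convex combinations that use few times}\label{sec:concentrated}

Partition $[0,1]$ into $n$ \emph{blocks} $[(j-1)/n,j/n)$, with the last one closed. Define absolute constants $\delta$ and $\eta$ by
\[
2\cdot3^{3/2}\,\delta^{1/4}=e^{-3},\qquad\eta:=\sqrt\delta.
\]
Let $\cE$ be the set of points that can be written as a finite convex combination $\sum_t\mu_t\W_t$, over rational times in $[0,1]$, with total weight at most $\eta$ outside some union of at most $\delta n$ blocks.

\begin{lemma}\label{lem:concentrated}
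With high probability, $V(\cE)\le e^{-n}V_1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:concentrated}]
Fix a union $A$ of at most $\delta n$ blocks, and restrict the times to a grid $\{i/N'\}$ with $n$ dividing $N'$. A convex combination with weights $\mu_i$ equals $Gy$, where $y\in\cT:=\cT_{N'}$ has coordinates $y_l=(N')^{-1/2}\sum_{i\ge l}\mu_i$. Let $\cC_A$ be the polytope of those $y$ whose weight outside $A$ is at most $\eta$.

Let $\Pi_1$ be the projection onto the coordinates $l$ with $(l-1)/N'\in A$. The other coordinates form at most $\delta n+1$ runs of consecutive integers. Let $\Pi_2$ be the orthogonal projection onto the span of the indicators of these runs, and put $\Pi_3:=\mathrm{Id}-\Pi_1-\Pi_2$. For $y\in\cC_A$, the part of $y$ produced by weights in $A$ is constant on each run, and the remaining part lies in $\eta\cT$. Hence
\[
\cC_A\subset\Pi_1\cT\times\Pi_2\cT\times\eta\Pi_3\cT,
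\]
where the factors lie in orthogonal subspaces.

The first factor is a simplex of the form $\cT_{N''}$, scaled by at most $\sqrt\delta=\eta$. The second has dimension at most $\delta n+1\le n/2$. Orthogonal projections do not increase intrinsic volumes, as follows from Tsirelson's formula and Jensen's inequality in each row. The product formula for intrinsic volumes and \eqref{eq:Tsirelson} therefore give
\[
I_n(\cC_A)\le\sum_{\substack{k_1+k_2+k_3=n\\k_2\le n/2}}\eta^{k_1+k_3}\frac{\kappa_{k_1}\kappa_{k_2}\kappa_{k_3}}{k_1!\,k_2!\,k_3!}\le\eta^{n/2}\,3^{3n/2}\,\frac{\kappa_n}{n!}.
\]
In the last step we used $\kappa_{k_1}\kappa_{k_2}\kappa_{k_3}\le3^{n/2}\kappa_n$, which holds because a product of three unit balls lies in a ball of radius $\sqrt3$.

Sum over the at most $2^n$ sets $A$, and let $N'=n\cdot j!$ with $j\to\infty$. By \eqref{eq:Tsirelson} and monotone convergence, $\E[V(\cE)]\le e^{-3n}v_n$. Markov's inequality and Proposition \ref{prop:moments} complete the proof.
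\end{proof}

\subsection{Normals at which a given time is nearly extreme}\label{sec:normals}

Fix an absolute constant $\lambda>0$ with $2700/\lambda^2\le\delta/8$. A block is \emph{regular} for the unit vector $u$ if it is neither the first nor the last, and the following hold on the union of the block and its two neighbors:
\begin{enumerate}[label=(R\arabic*)]
\item the oscillation of $t\mapsto\langle\W_t,u\rangle$ is at most $\lambda/\sqrt n$;
\item any two distinct active indices whose times lie in this union differ by at least $4w$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
If $M$ is a large enough absolute constant, then with high probability
\[
\sigma\{u:\text{more than $\delta n/2$ blocks are not regular for }u\}\le1/4.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $\|u\|_*^2$ be the sum over all blocks of the squared oscillation of $\langle\W,u\rangle$. Then $\|\cdot\|_*$ is a seminorm. For a fixed unit vector $u$, its second moment is $4\log2$ by Feller's formula for the range \cite{Feller}. It is also an $n^{-1/2}$-Lipschitz function of the path in the Cameron--Martin norm, so $\Prob(\|u\|_*>5)\le e^{-9n/2}$. A $1/2$-net of the sphere with at most $5^n$ points shows that, with high probability, $\|u\|_*\le10$ for every unit $u$. In that case at most $900n/\lambda^2$ blocks have oscillation above $\lambda/(3\sqrt n)$, so (R1) fails for at most $\delta n/8$ blocks.

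Call a spacing $\Delta_r$ \emph{short} if $\Delta_r<4w$, and put $s:=\lceil\delta n/12\rceil$. If fewer than $s$ spacings are short, then (R2) fails for at most $\delta n/4$ blocks. It remains to bound the measure of the set $U$ of normals with at least $s$ short spacings.

Let $Z_k(N)$ be the normalizing constant in Proposition \ref{prop:faces}. We have $q(\Delta-1)\le\Delta^{-1/2}\le2q(\Delta-1)$ and $\sum_lq(l)z^l=(1-z)^{-1/2}$. Hence, for all $N'\ge k$,
\[
b_k(N'-k)\le Z_k(N')\le2^kb_k(N'-k),\qquad b_k(l):=\frac{\Gamma(l+k/2+1)}{l!\,\Gamma(k/2+1)}.
\]
The sequence $b_k$ is nondecreasing. For $k\le n$ and $N-n\le l\le N$, it is within an absolute constant factor of $N^{k/2}/\Gamma(k/2+1)$. Moreover, $\sum_{\Delta<4w}\Delta^{-1/2}\le4\sqrt w$. Given $k\ge s$, the $\mathbb Q_\eps$-probability that $s$ specified spacings are short is thus at most
\[
(4\sqrt w)^s\,\frac{2^nb_{k-s}(N)}{b_k(N-k)}\le C2^n\left(4\sqrt{wn/N}\right)^s=C2^n\left(4/\sqrt M\right)^s.
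\]
There are at most $2^n$ choices of spacings, so we can fix $M$ such that $\E[S(\cK,U)]\le e^{-2n}\E[S(\cK)]$.

By \eqref{eq:parallel_mean}, $\E[S(\cK)]\le\eps^{-1}\E[V(\cH+2\eps\cB)]\le e^nv_n$. On the other hand, Lemma \ref{lem:parallel} and Proposition \ref{prop:moments} give $S(\cK)\ge V_1\ge n^{-C}v_n$ with high probability. Markov's inequality now shows that $\sigma(U)\le1/4$ with high probability.
\end{proof}

The next lemma is deterministic, and it is the reason for enlarging the hull.

\begin{lemma}\label{lem:caps}
Let $\cC=\cL+\eps\cB$, with $\cL\subset\R^n$ nonempty, compact, and convex. Put $b:=n(\kappa_n/V(\cC))^{1/n}$. If $0<\tau\le1$ and $b\eps\tau^2\ge8$, then for every unit vector $v$,
\[
S(\cC,\{u:\langle u,v\rangle\ge\tau\})\le\exp(-b\eps\tau^2/4)\,S(\cC).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:caps}]
Let $U$ be the cap and put $a:=\eps\tau^2/8$. Consider the points $x+\rho u$, where $u\in U$, the point $x$ maximizes $\langle\cdot,u\rangle$ on $\cL$, and $\eps<\rho\le\eps+a$. By the local Steiner formula for $\cC$, they fill a volume of at least $aS(\cC,U)$. For each of them,
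\[
\|\rho u-\tau\eps v\|^2\le(\eps+a)^2-\tau^2\eps^2\le\eps^2(1-\tau^2/4)^2.
\]
They therefore lie in a translate of $\cL+\eps(1-\tau^2/4)\cB$. By the isoperimetric inequality, the derivative of $\log V(\cL+\rho\cB)$ is at least $b$ for $0<\rho\le\eps$. Hence
\[
aS(\cC,U)\le e^{-b\eps\tau^2/4}V(\cC)\le e^{-b\eps\tau^2/4}S(\cC)/b.
\]
The claim follows because $ab\ge1$.
\end{proof}

For $0\le i\le N$ and $d>0$, define
\[
U_{i,d}:=\{u:\text{the block containing $i/N$ is regular for $u$, and }D_i(u)\le d\}.
\]
To estimate its measure, we delete a short piece of the path, in the spirit of the cavity method from spin glass theory.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ such that, with high probability,
\[
\sigma(U_{i,d})\le C_0nd^2\qquad\text{for all }0\le i\le N\text{ and }n^{-2}\le d\le1.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By monotonicity, we may assume that $d$ is a power of $1/2$. We may also assume that $i/N$ is not in the first or last block. Write $f(l):=\langle X_l,u\rangle$.

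\medskip
\noindent\textbf{Step 1}: deleting part of the path

Cover $U_{i,d}$ by $2w$ sets $U^s$. The label $s$ is either an integer with $|s-i|<w$ or the symbol $*$. To each label we attach a set $J_s$ of deleted indices, an \emph{endpoint condition}, and a \emph{window event}.
\begin{itemize}
\item For integer $s$, let $U^s$ consist of the $u\in U_{i,d}$ for which $s$ is active, and put $J_s:=\{l:|l-i|<2w,\ l\ne s\}$. The endpoint condition is $|f(s)-f(i\pm2w)|\le\lambda/\sqrt n$ for both signs. The window event is
\[
f(s)=\max_{|l-i|\le w}f(l)\le f(i)+d.
\]
\item Let $U^*$ consist of the remaining $u\in U_{i,d}$, and put $J_*:=\{l:|l-i|<w\}$. The endpoint condition is $|f(i+w)-f(i-w)|\le\lambda/\sqrt n$. The window event is
\[
\max_{|l-i|\le w/2}f(l)\le f(i)+d.
\]
\end{itemize}
By (R1) and (R2), every $u\in U^s$ satisfies the endpoint condition and the window event, and has no active index in $J_s$.

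Let $\cK_s:=\conv\{X_l:l\notin J_s\}+\eps\cB$, and let $\nu_s$ be its normalized surface area measure. The bodies $\cK_s\subset\cK$ have the same support set at each $u\in U^s$. Thus $S(\cK,U^s)=S(\cK_s,U^s)$, and since $S(\cK_s)\le S(\cK)$,
\begin{equation}\label{eq:cavity}
\sigma(U^s)\le Z_s:=\nu_s\{u:\text{the endpoint condition and window event hold}\}.
\end{equation}

\medskip
\noindent\textbf{Step 2}: one normal

Condition on $\mathcal G_s$, the $\sigma$-field generated by $(X_l)_{l\notin J_s}$. It determines $\nu_s$ and the endpoint condition. The deleted points are given by linear interpolation plus a Gaussian matrix $\xi$, independent of $\mathcal G_s$ and of the kind appearing in \eqref{eq:BL}.

Fix $u$ satisfying the endpoint condition. The deleted values of $f$ form one or two independent bridges. Each has $l$ steps with $w\le l\le3w$, of which exactly $w$ lie outside the window. Each has total increment $x$ with $Nx^2/w\le M\lambda^2$. Let $\phi_j$ be the centered normal density with variance $j/N$. The steps of one bridge inside the window have a density, with respect to independent steps of variance $1/N$, that is at most
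\[
\frac{\max\phi_w}{\phi_l(x)}\le\sqrt3\,e^{M\lambda^2/2}.
\]
So the window event has conditional probability at most $C_1\pi_s$, where $C_1:=3e^{M\lambda^2}$ and $\pi_s$ is its probability for independent steps.

For independent steps, the window events with integer labels are almost surely disjoint. Each forces $f\le f(i)+d$ for $w$ steps on both sides of $i$. Applying (c) to their union, and separately to the event with label $*$, gives
\[
\sum_s\pi_s\le C(1+d\sqrt N)^2/w\le Cnd^2.
\]
Put $p_s:=C_1\pi_s+N^{-2}$. Then $\sum_sp_s\le Cnd^2$ as well.

\medskip
\noindent\textbf{Step 3}: many normals

Let $k:=\lceil\log^2n\rceil$ and $\tau:=k^{-2}$, and work on the $\mathcal G_s$-measurable event $V(\cK_s)\le2^nv_n$. By \eqref{eq:kappa}, Lemma \ref{lem:caps} applies to $\cK_s$ with $b\ge n^{3/2}/4$. Draw $u_1,\dots,u_k$ independently from $\nu_s$. The probability that $|\langle u_j,u_{j'}\rangle|\ge\tau$ for some $j\ne j'$ is at most
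\[
k^2\exp\left(-n^{1/10}/(16k^4)\right)\le N^{-2k}\le p_s^k.
\]
Otherwise the Gram matrix of these vectors has norm at most $1+1/k$. If $p_s\le1$, then \eqref{eq:BL} and Step 2 give
\[
\E\big[Z_s^k\,\big|\,\mathcal G_s\big]\le p_s^{k/(1+1/k)}+p_s^k\le2p_s^{k-1}\le2N^2p_s^k.
\]
By Markov's inequality,
\[
\Prob\big(Z_s>ep_s,\ V(\cK_s)\le2^nv_n\big)\le2N^2e^{-k},
\]
and this is trivially true if $p_s>1$.

The number of triples $(i,d,s)$ is bounded by a fixed power of $n$, while $e^{-k}$ decays faster than every power. By Lemma \ref{lem:parallel} and Proposition \ref{prop:moments}, $V(\cK)\le2^nv_n$ with high probability, and this implies the same bound for every $\cK_s$. So with high probability $Z_s\le ep_s$ for all triples. Summing \eqref{eq:cavity} over $s$ proves the lemma.
\end{proof}

\subsection{Volume of the best polytope}\label{sec:volume}

Put $L:=\sqrt{n^3/m}$. The assumptions on $m$ give $n^{-1/4}\le L\le n$.

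\begin{proof}[Proof of Theorem \ref{thm:pathwise}]
The conclusions of Lemmas \ref{lem:parallel}, \ref{lem:concentrated}, \ref{lem:regular}, and \ref{lem:key} hold together with probability at least $1-n^{-10}$. None of them involves $m$ or the choice of vertices, and the rest of the argument is deterministic.

Let $T\subset[0,1]$ be any set of at most $m$ rational times, and let $\cP:=\conv\{\W_t:t\in T\}$. Put
\[
d:=\sqrt{\delta/(8C_0m)}\in[n^{-2},1].
\]
By Lemma \ref{lem:key}, $\sum_{t\in T}\sigma(U_{\lfloor Nt\rfloor,d})\le\delta n/8$. The normals that lie in $U_{\lfloor Nt\rfloor,d}$ for more than $\delta n/2$ times $t\in T$ thus have measure at most $1/4$. Together with Lemma \ref{lem:regular}, this gives a set $U$ with $\sigma(U)\ge1/2$ such that, for $u\in U$, at most $\delta n$ blocks contain a time $t\in T$ with $D_{\lfloor Nt\rfloor}(u)\le d$.

Let $x=\sum_{t\in T}\mu_t\W_t$ be a point of $\cP\setminus\cE$. For $u\in U$, the weight outside those blocks exceeds $\eta$, by the definition of $\cE$. Part (i) of Lemma \ref{lem:parallel} then shows that, for every unit $u$,
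\[
\langle x,u\rangle\le h_{\cQ_N}(u)+n^{-2}-\sum_{t\in T}\mu_tD_{\lfloor Nt\rfloor}(u)\le h_\cK(u)-\eps+n^{-2}-\eta d\,\mathbf 1_U(u).
\]
The right-hand side therefore bounds the support function of $\cP'$, the closed convex hull of $\cP\setminus\cE$. If $V(\cP')>0$, then \eqref{eq:Minkowski} and Lemma \ref{lem:parallel} give
\begin{align*}
\log V(\cP')&\le\log V(\cK)-\frac{S(\cK)}{V(\cK)}\left(\eps-n^{-2}+\frac{\eta d}2\right)\\
&\le\log V_1+Cn^{-3/10}-\frac{\eta d\,n^{3/2}}4.
\end{align*}
Note that the two terms of size $\eps n^{3/2}=n^{1/10}$ have cancelled.

Now $dn^{3/2}$ is a constant multiple of $L$, and $n^{-3/10}=o(L)$ uniformly in $m$. Hence $V(\cP')\le e^{-2cL}V_1$ for an absolute constant $c\in(0,1/4)$. By Lemma \ref{lem:concentrated},
\[
V(\cP)\le V(\cP')+V(\cE)\le\left(e^{-2cL}+e^{-n}\right)V_1\le e^{-cL}V_1.
\]
Taking the supremum over $T$ completes the proof.
\end{proof}

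\begin{proof}[Proof of Theorem \ref{thm:mean}]
For the lower bound, let $l\ge n$ be an integer. In \eqref{eq:Tsirelson}, use $\Delta^{-1/2}\ge\int_\Delta^{\Delta+1}x^{-1/2}dx$ and substitute $x=y^2$. This gives
\[
\sum_{\Delta_1+\dots+\Delta_n\le l}\ \prod_{r=1}^n\Delta_r^{-1/2}\ge2^nV\big(\{y\in[1,\infty)^n:\|y\|\le\sqrt l\}\big)\ge\kappa_n\big(\sqrt l-\sqrt n\big)^n.
\]
The last step holds because the set contains a translate, by $(1,\dots,1)$, of the positive part of the ball of radius $\sqrt l-\sqrt n$. Hence
\[
\E[V(\cQ_l)]\ge\big(1-\sqrt{n/l}\,\big)^nv_n.
\]
If $m>4n$, take $l=m-1$. If $m\le4n$, then $L\ge n/2$, and we use instead $\E[V(\cQ_n)]/v_n=n^{-n/2}/\kappa_n\ge(2\pi e)^{-n/2}$.

For the upper bound, Theorem \ref{thm:pathwise} and Proposition \ref{prop:moments} show that, with positive probability,
\[
n^{-C}\E\big[V_1^{(m)}\big]\le V_1^{(m)}\le e^{-cL}V_1\le n^Ce^{-cL}v_n.
\]
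This proves the claim when $L\ge C_2\log n$, for a large absolute constant $C_2$.

If $L<C_2\log n$, decrease the constant $c$ of Theorem \ref{thm:pathwise} so that $cC_2\le1$. On the exceptional event of that theorem, use the Cauchy--Schwarz inequality and the bound $\E[V_1^2]\le\prod_{r=1}^n(1+2/r)\,v_n^2\le n^2v_n^2$ from the proof of Proposition \ref{prop:moments}. We obtain
\[
\E\big[V_1^{(m)}\big]/v_n\le e^{-cL}+n^{-4}\le e^{-cL}(1+n^{-3})\le e^{-cL/2}.\qedhere
\]
\end{proof}

\subsection{The inverse process}\label{sec:inverse}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Note that $L/n=\sqrt{n/m}$. For the lower bound, let $\Omega$ be the event of Theorem \ref{thm:pathwise}. Since $V_1^{(m)}\le V_1$ always, \eqref{eq:scaling} gives
\[
\E\big[\Theta_1^{(m)}\big]\ge\E\left[\Theta_1^V\right]+\frac{2cL}n\,\E\big[V_1^{-2/n};\Omega\big].
\]
By Jensen's inequality and Proposition \ref{prop:moments}, $\E[V_1^{-4/n}]\le\E[V_1^{-1/2}]^{8/n}\le4v_n^{-4/n}$. The Cauchy--Schwarz inequality and \eqref{eq:PS} then give
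\[
\E\big[V_1^{-2/n};\Omega^{\mathrm c}\big]\le2n^{-5}v_n^{-2/n}\le\tfrac12\E\left[\Theta_1^V\right].
\]
Thus $\E[V_1^{-2/n};\Omega]\ge\frac12\E[\Theta_1^V]$, which proves the lower bound.

For the upper bound, combine \eqref{eq:scaling}, Jensen's inequality, Proposition \ref{prop:moments}, and Theorem \ref{thm:mean}:
\[
\E\big[\Theta_1^{(m)}\big]\le\E\Big[\big(V_1^{(m)}\big)^{-1/2}\Big]^{4/n}\le n^{C/n}\,\E\big[V_1^{(m)}\big]^{-2/n}\le\exp\left(C\,\frac{L+\log n}n\right)v_n^{-2/n}.
\]
The exponent is bounded because $L\le n$, so the exponential is at most $1+C(L+\log n)/n$.
\end{proof}

\end{document}
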